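# Inconsistency of Dirichlet Process Similarity Matrices for Shared Local Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** When curves are clustered by local features, their similarity is measured by the posterior probability that their wavelet coefficients match exactly. We study this probability as the number of curves grows, for Gaussian noise of known variance, compactly supported coefficient distributions, and Dirichlet process priors with a normal or spike-and-normal center measure. We show that it can be inconsistent although the model is correct. Suppose that a fraction $\rho\in(0,1)$ of the curves share a nonzero value of a coefficient, and that the other values have density $h$. For a residual set of densities, and for some $h$ that is Hölder continuous of every order below one, the posterior recovers the shared value along one sequence of sample sizes and cuts it into two equal clusters along another. The similarity matrix is then halved. We trace the failure to a Gaussian quadrature rule formed by the posterior. We also prove that an isolated nonzero value is always recovered, and that a slowly vanishing tolerance in the definition of a match restores consistency.

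**Keywords:** Dirichlet process prior, posterior similarity matrix, inconsistency, Gaussian quadrature, wavelets.

## 1 Introduction

The output of a Bayesian cluster analysis is usually summarized by the posterior probabilities that two subjects share a parameter value. For functional data, Ray and Mallick (2006) let subjects share whole curves, and Petrone, Guindani, and Gelfand (2009) let them share pieces of curves. Suarez and Ghosal (2016) gave each wavelet coefficient its own Dirichlet process prior, and defined the similarity of two curves as the proportion of coefficients that match exactly. They proved that the matches at each coefficient are recovered when the number of curves is fixed and the noise vanishes.

In applications the noise is fixed and the curves are numerous. Moreover, a typical local feature is common to some curves and takes individual values in the others, so its distribution has an atom and a continuous part. The basic question is then whether the posterior learns how much exact sharing there is.

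Existing results suggest a positive answer. The posterior number of clusters is inconsistent (Miller and Harrison, 2014), but Ascolani (2026) showed that, for a finite true mixture, each component is carried by one posterior atom and the extra clusters hold a vanishing fraction of the sample. The mixing distribution is estimated consistently in Wasserstein distance (Nguyen, 2013). For countably discrete mixing distributions, Nguyen, Le, Bariletto, and Ho (2026) proved that the mass, center and spread near an isolated atom are learned at the rate $\exp(-c\log N/\log\log N)$. Such metric results, however, cannot distinguish one atom from two nearby atoms. They bound the amount of exact sharing only from above, a difficulty met by Ghosal, Roy, and Tang (2008) for the proportion of null hypotheses.

In this paper, we show that the answer is negative. We assume Gaussian noise of known variance and compactly supported populations. For a nonzero atom accompanied by a topologically generic density, or by a suitable Hölder continuous density, the posterior divides the atom into two equal parts along a sequence of sample sizes. This happens for every choice of the hyperparameters, and even if 99% of the population share the value. Unlike the inconsistency for the number of clusters, the error affects the bulk of the sample. Unlike the examples of Freedman (1965), whose category argument we borrow, it occurs while the posterior is weakly consistent.

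The main tool is a description of the individual posterior atoms in a very short interval, valid for every compactly supported population. It also shows that an isolated nonzero atom is never split, whatever the rest of the population is, which removes the finiteness assumption from this part of Ascolani's result in our model.

## 2 The Model

We observe $N$ independent curves on a fixed dyadic grid, with Gaussian errors of known variance, which we scale to one. After the discrete wavelet transform, the detail coefficients satisfy
$$b_\lambda^{(i)}\mid\beta_\lambda^{(i)}\overset{\text{ind}}{\sim}N(\beta_\lambda^{(i)},1),\qquad i=1,\dots,N,\quad\lambda\in\mathcal I,$$
where $\mathcal I$ is a fixed finite set. The underlying curves are drawn independently from a population in which coefficient $\lambda$ has distribution $F_\lambda$. The dependence between coefficients is arbitrary. All true distributions are supported in $[-R,R]$, for a fixed $R\ge1$.

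When discussing one coefficient, we drop $\lambda$ and write $b_i,\beta_i,F$. Let $\phi$ be the standard normal density. For a measure $G$, let $P_G$ be the measure with density $f_G=G*\phi$. Thus $b_1,\dots,b_N$ are i.i.d. from $P_F$. We write $D_N$ for the data.

## 3 Prior Distributions

We use the prior of Suarez and Ghosal (2016). Independently for each coefficient,
$$\beta_1,\dots,\beta_N\mid G\overset{\text{iid}}{\sim}G,\qquad G\sim\mathrm{DP}\big(M,\ \pi N(0,\tau^2)+(1-\pi)\delta_0\big).\tag{1}$$
The constants $M>0$, $\tau>0$ and $\pi\in(0,1]$ are arbitrary. They may depend on the coefficient, but not on $N$. The choice $\pi=1$ gives the ordinary Dirichlet process location mixture of normals. Since the noise variance is known, the posterior factorizes over coefficients.

We identify an atom of $G$ with its location $x$, and write $w_x$ for its weight. An event holds *with high probability* if its posterior probability tends to one in probability. Limits involving $G$ are in probability under the joint law of the data and a posterior draw.

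## 4 The Similarity Matrix and Clustering

For $i\ne i'$, the posterior mean similarity is
$$\hat S(i,i')=\frac1{|\mathcal I|}\sum_\lambda\hat S_\lambda(i,i'),\qquad\hat S_\lambda(i,i')=\Pi(\beta^{(i)}_\lambda=\beta^{(i')}_\lambda\mid D_N).$$
Conditioning on $G$ gives
$$\hat S_\lambda(i,i')=\mathrm E\left[\frac{\sum_xw_x^2\,\phi(b_i-x)\phi(b_{i'}-x)}{f_G(b_i)f_G(b_{i'})}\,\middle|\,D_N\right].\tag{2}$$
With fixed noise, individual matches cannot be determined with certainty. The natural target is the probability that we would report if $F=F_\lambda$ were known,
$$S^0_\lambda(i,i')=\frac{\sum_xF(\{x\})^2\,\phi(b_i-x)\phi(b_{i'}-x)}{f_F(b_i)f_F(b_{i'})}.$$
We call the similarity matrix *consistent* if $\hat S_\lambda(i,i')\to S^0_\lambda(i,i')$ in probability for each $\lambda$ and each fixed pair.

A standard way to obtain a partition from $\hat S$ is to maximize
$$\sum_{i<i'\text{ in the same block}}\{\hat S(i,i')-1/2\}.\tag{3}$$
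For one coefficient, this is the Bayes estimate under the loss of Binder (1978) with equal costs.

## 5 Interpretation of Prior Characteristics

The data are informative mainly about the low moments of $G$. We therefore examine how the prior arranges a group of atoms whose low moments are given.

For a finite measure $\nu$, let $\kappa_j(\nu)$ be the minimum of $\int P^2d\nu$ over monic polynomials $P$ of degree $j$. Let $\xi$ be a positive measure with exactly $m+1$ atoms, which we also regard as a weighted set. Define
$$P_\xi(y)=\prod_{x\in\xi}(y-x),\qquad V(\xi)=\prod_{x\in\xi}w_x\prod_{x<y}(y-x)^2,$$
$$\kappa(\xi)=\kappa_m(\xi),\qquad u_x=\frac{\kappa(\xi)}{w_xP_\xi'(x)^2}.$$
Empty products equal one. The divided difference of a function $f$ on $\xi$ is $f[\xi]=\sum_{x\in\xi}f(x)/P'_\xi(x)$.

**Proposition 1.** *The measure $\xi$ is determined by its moments $c=(c_0,\dots,c_{2m})$ and the sum $t$ of its locations. For given $c$, every $t\in\mathbb R$ occurs, and $V$ and $\kappa$ do not depend on $t$. Writing $\xi_t$ for this family, the following hold.*

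1. *$\prod_{x\in\xi}w_x^{-1}\,dw_x\,dx=\kappa V^{-2}\,dc\,dt$.*
2. *The atoms move with velocities $dx/dt=u_x>0$, which sum to one. For every interval $I$, $\int_{\mathbb R}\sum_{x\in\xi_t\cap I}u_x\,dt=|I|$.*
3. *For $s\neq0$, $\int f\,d(\xi_{t+s}-\xi_t)=s\kappa\, f[\xi_t\cup\xi_{t+s}]$.*

For a proof, see Appendix A. To connect this with (1), let $g_0$ be $M\pi$ times the $N(0,\tau^2)$ density. Summing over all sets $\xi$ of $m+1$ nonzero atoms of $G$, we have for $\Psi\ge0$
$$\mathrm E\sum_\xi\Psi(G,\xi)=\int_{c_0<1}\mathrm E\,\Psi\big(\xi+(1-c_0)\tilde G,\xi\big)\,(1-c_0)^{M-1}\prod_{x\in\xi}g_0(x)\frac{dw_x\,dx}{w_x}.\tag{4}$$
Here the locations are listed in increasing order and $\tilde G$ is another draw from the prior. This standard formula follows from the Pólya urn: given $m+1$ distinct nonzero draws, their weights and the remaining mass are Dirichlet$(1,\dots,1,M)$.

Thus the prior is flat in $t$, apart from the smooth factor $\prod g_0(x)$. If the likelihood is also flat in $t$, a tight group of atoms has no reason to stay together.

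These identities are classical in other settings. Part 1 is a form of the Jacobian used by Dumitriu and Edelman (2002). Part 2 is the spectral averaging used for random operators (Wegner, 1981; Simon and Wolff, 1986). Nakano, Trinh, and Trinh (2026) identified certain Dirichlet processes as spectral measures of random Jacobi matrices. Here we apply spectral averaging under the posterior.

## 6 Convergence Results

Fix $\mu\in(-R,R)\setminus\{0\}$. Let $\mathcal H$ be the complete metric space of probability densities on $[-R,R]$ with the $L_1$-distance. A subset is *residual* if it contains a countable intersection of dense open sets. For $\rho\in(0,1)$ and $h\in\mathcal H$, consider the population
$$F=\rho\,\delta_\mu+(1-\rho)\,h(x)\,dx.\tag{5}$$
We say that the atom is *kept* along a sequence of sample sizes if, with high probability, $G$ has an atom at $\mu+o(1)$ of weight $\rho+o(1)$. It is *halved* if $G$ has two distinct atoms at $\mu+o(1)$, each of weight $\rho/2+o(1)$.

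**Theorem 1.** *Fix $\rho\in(0,1)$ and any prior (1). For a residual set of $h\in\mathcal H$, the atom in (5) is kept along one sequence of sample sizes and halved along another. The same is true for some $h\in\mathcal H$ that is Hölder continuous of every order less than one. Along the two sequences, the tie probability $\sum_xw_x^2$ tends to its true value $\rho^2$ and to $\rho^2/2$, respectively.*

The population in Theorem 1 does not depend on $N$. With several coefficients, every pattern of errors occurs.

**Theorem 2.** *Let each $F_\lambda$ have the form (5), with parameters $\mu_\lambda\ne0$, $\rho_\lambda$ and $h_\lambda$. For a residual set of $(h_\lambda)\in\mathcal H^{\mathcal I}$ and every $a\in\{1/2,1\}^{\mathcal I}$, there is a sequence of sample sizes along which, for each $i\ne i'$,*
$$\hat S(i,i')\xrightarrow{p}\frac1{|\mathcal I|}\sum_\lambda a_\lambda S^0_\lambda(i,i').$$
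*If all $a_\lambda=1/2$, the largest block of any maximizer of (3) has size $o_p(N)$. If all $a_\lambda=1$ and all $\rho_\lambda^2>1/2$, its size is at least a fixed positive multiple of $N$ with probability tending to one.*

The next two theorems produce the two kinds of behavior. The first is a consistency result.

**Theorem 3.** *Let $F$ be any fixed distribution on $[-R,R]$, and let $\mu\ne0$ be an isolated point of its support. With high probability, $G$ has an atom at $\mu+o(1)$ of weight $F(\{\mu\})+o(1)$.*

The second describes the posterior when the population has fine structure near $\mu$. Call $h\in\mathcal H$ *regular* if its support $E$ is a finite union of nondegenerate compact intervals not containing $\mu$, and $h(x)\ge c\operatorname{dist}(x,E^c)$ for some $c>0$. Let $g_E$ be the Green function of $\mathbb C\setminus E$ with pole at infinity, which is positive and continuous off $E$. We consider two cases:

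- **(I)** $F_N=\nu_N+\{1-\nu_N(\mathbb R)\}h(x)dx$, with $h$ fixed and regular, and $\limsup\nu_N(\mathbb R)<1$. Set $\varepsilon_N=\exp\{-g_E(\mu)\log N/\log\log N\}$.
- **(II)** $F_N=\nu_N$. Set $\varepsilon_N=N^{-1/2}$.

**Theorem 4.** *In either case, suppose that the positive measure $\nu_N$ is supported within $\varepsilon_N^\gamma$ of $\mu\neq0$, for some $\gamma>0$. Let $\Gamma$ be a positive measure with exactly $k$ atoms, and let $d_N=\varepsilon_N^{\theta+o(1)}$ with $0<\theta<1/(2k-1)$. Assume that*
$$\int\Big(\frac{x-\mu}{d_N}\Big)^jd\nu_N\to\int y^jd\Gamma\quad(0\le j\le2k-1),\qquad\int(x-\mu)^{2k}d\nu_N\le\varepsilon_N.$$
*Then, with high probability, $G$ has $k$ atoms whose weights and rescaled locations $(x-\mu)/d_N$ converge to the weights and locations of $\Gamma$.*

In other words, the posterior replaces the fine structure by its $k$-point Gaussian quadrature rule. For example, let $F_N$ be the law of $\mu+N^{-1/7}Y$, where $Y$ is zero with probability $0.99$ and otherwise uniform on $[-1,1]$. The theorem applies with $k=2$. The two-point rule of a symmetric law has equal weights, so the posterior becomes certain that the population consists of two halves.

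Quadrature is a familiar device for estimating finite mixtures (Lindsay, 1989; Wu and Yang, 2020). In case (II), the restriction on $d_N$ corresponds to the minimax resolution $N^{-1/(4k-2)}$ of Heinrich and Kahn (2018).

For tight clusters separated from the rest of the population, halving is the worst that can happen.

**Theorem 5.** *Suppose that $\mu\ne0$, that $F_N(\{\mu\})\ge\rho>0$, and that $F_N$ gives no mass to $\{x:e^{-(\log N)^{3/4}}<|x-\mu|<\gamma\}$ for a fixed $\gamma>0$. With high probability, $G$ has a set of at most two atoms at $\mu+o(1)$ with total weight at least $\rho-o(1)$.*

Finally, the inconsistency can be removed without changing the prior or the sampler.

**Theorem 6.** *Let $F$ be any fixed distribution on $[-R,R]$. If $\delta_N\to0$ and $\delta_N^2\log N/\log\log N\to\infty$, then for each $i\ne i'$,*
$$\Pi(|\beta_i-\beta_{i'}|\le\delta_N\mid D_N)\xrightarrow{p}S^0_\lambda(i,i').$$

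## 7 Discussion

Theorem 6 shows that the target can be learned for every compactly supported population, for instance with $\delta_N=(\log N)^{-1/3}$. The failure in Theorem 1 therefore comes from reading posterior ties literally. Merging nearby components has been proposed for other reasons by Guha, Ho, and Nguyen (2021) and Dombowsky and Dunson (2023). Our results show that such a step can be needed even for the largest cluster of a correctly specified model.

There is no conflict with Suarez and Ghosal (2016), who fix $N$ and let the noise vanish. The sample sizes constructed in Theorem 1 are sparse and very large, although the example after Theorem 4 shows the same effect at polynomial scales.

Our Hölder density vanishes at $\mu$. We do not know whether an atom can be halved when $h$ is continuous and positive there, or whether Theorem 5 holds without a gap. We have also not treated an unknown noise variance.

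## Appendix A: Proofs

*Proof of Proposition 1.* The moments $c$ define a positive definite inner product on polynomials of degree at most $m$. Its Gram determinant in the monomial basis is $V$. Its monic orthogonal polynomial $P$ of degree $m$ has squared norm $\kappa$.

The monic polynomials of degree $m+1$ that are orthogonal to all polynomials of degree below $m$ form a line $P_t=P_0-tP$, which we parametrize by the sum $t$ of the zeros. Each $P_t$ has simple real zeros, and these support exactly one positive measure with moments $c$ (Akhiezer, 1965, Chapter 1). Conversely, $P_\xi$ lies on this line. This gives the parametrization.

Integrating $P(y)P_t(y)/(y-x)$ against $\xi_t$ gives $w_xP(x)P_t'(x)=\kappa$. Hence $u_x=P(x)/P_t'(x)=dx/dt$, and $\sum u_x=P[\xi_t]=1$. Each $y$ with $P(y)\ne0$ is an atom for exactly one $t$, and the zeros of $P$ are never atoms. A change of variables proves part 2.

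Since $\int PP_t\,d\xi_t=0$, the next moment satisfies $c_{2m+1}=\kappa t+(\text{a function of }c)$. The measure $\xi_{t+s}-\xi_t$ lives on $2m+2$ points and annihilates polynomials of degree at most $2m$. It is therefore a multiple of the divided difference, and the multiple is $s\kappa$. Finally, the Jacobian of $(w,x)\mapsto(c_0,\dots,c_{2m+1})$ is a confluent Vandermonde determinant of absolute value $V^2/\prod w_x$, which proves part 1. □

In the four lemmas below, $F=F_N$ is any sequence of distributions on $[-R,R]$. Put
$$L=\log N,\qquad B=R+1+\sqrt{2L}.$$
Constants $C,c>0$ do not depend on $N$, and inequalities are asserted for large $N$. We write $u\lesssim v$ when $u\le e^{C\sqrt L}v$. In particular, $N\le e^{B^2/2}\lesssim N$.

Let $\mathbb P_N$ be the empirical distribution of the $b_i$, and let $G_B$ be the restriction of $G$ to $[-B,B]$. A nonzero atom is *heavy* if its weight is at least $e^{-L^3}$, and *light* otherwise. Let $n(G)$ count the nonzero atoms of weight at least $e^{-L^6}$.

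**Lemma 1.** *The following hold with high probability.*

*(a) All $|b_i|\le B$, and for every half-line $A$, both $\sqrt{P_G(A)}$ and $\sqrt{P_F(A)}$ are within $L^2/\sqrt N$ of $\sqrt{\mathbb P_N(A)}$.*

*(b) The light atoms have total weight at most $N^{-2}$. There are at most $L^7$ heavy atoms, and they are at least $e^{-L^3}$ apart.*

*(c) $\mathrm E[n(G)\mid D_N]\le2L^7$.*

*Proof.* The Gaussian tail bound gives $\max|b_i|\le B$ with probability tending to one. We bound the marginal likelihood by moment matching, as in Ghosal and van der Vaart (2001).

By Carathéodory's theorem, some $F'$ with at most $\lceil L\rceil+1$ atoms in $[-R,R]$ has the same moments as $F$ up to order $\lceil L\rceil$. For $|x|\le B$ and $|y|\le R$, the function $y\mapsto e^{xy-y^2/2}$ is at least $e^{-C\sqrt L}$. By Cauchy's estimate on the circle of radius $e^4R$, its Taylor remainder after degree $\lceil L\rceil$ is $\lesssim N^{-4}$. Thus $f_{F'}\ge(1-N^{-3})f_F$ on $[-B,B]$.

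With prior probability at least $e^{-CL^2}$, the initial stick-breaking fractions and locations of $G$ are within $N^{-4}$ of those of $F'$. In that case $f_G\ge(1-N^{-2})f_F$ on $[-B,B]$. Hence $\int\prod_i(f_G/f_F)(b_i)\,d\Pi(G)\ge e^{-CL^2}$ when $\max|b_i|\le B$. By Fubini's theorem, every $\Psi(G,D_N)\ge0$ satisfies
$$\mathrm E_F\big[1\{\max|b_i|\le B\}\,\mathrm E(\Psi\mid D_N)\big]\le e^{CL^2}\int\mathrm E_G\Psi\,d\Pi(G).\tag{6}$$

Under $P_G$, Chernoff's bound gives probability at most $2e^{-Ny^2}$ to $|\sqrt{\mathbb P_N(A)}-\sqrt{P_G(A)}|>y$. Apply this with $y=L^2/(2\sqrt N)$ to the half-lines of probability $j/N$, and use monotonicity between them. The bound in (a) then fails with probability at most $CNe^{-L^4/4}$. The same holds under $P_F$, so (6) proves (a).

By (4), the prior mean of the light mass is at most $Ce^{-L^3}$. The number of stick-breaking weights of size at least $e^{-y}$ is at most one plus a Poisson$(My)$ variable. Since locations and weights are independent, the expected number of heavy pairs closer than $e^{-L^3}$ is at most $CL^6e^{-L^3}$. Also $\mathrm E[n(G)1\{n(G)>L^7\}]\le e^{-L^7}$. Markov's inequality and (6) give (b) and (c). □

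Let $A_x=(x,\infty)$ for $x\ge0$ and $A_x=(-\infty,x)$ for $x<0$. For $|x|\le B$, we have $P_F(A_x)\lesssim e^{-x^2/2}$ and $N^{-1/2}\lesssim e^{-x^2/4}$. Thus (a) implies, for these $x$,
$$\mathbb P_N(A_x)\lesssim e^{-x^2/2},\qquad|(\mathbb P_N-P_G)(A_x)|+|(P_F-P_G)(A_x)|\lesssim N^{-1/2}e^{-x^2/4}.\tag{7}$$
It also implies $G([-B,B]^c)\le2P_G([-B,B]^c)\le4L^4/N$.

We use the monic Hermite polynomials $H_\ell$. They satisfy $\int H_\ell(x)\phi(x-y)dx=y^\ell$ and $H_\ell'=\ell H_{\ell-1}$, as well as Cramér's inequality $|H_\ell(x)|\le2\sqrt{\ell!}\,e^{x^2/4}$.

**Lemma 2.** *On the event (a), every monic polynomial $r$ of degree $\ell\le2L/\log L$ with all its zeros in $[-3R,3R]$ satisfies*
$$\Big|\int r\,d(G_B-F)\Big|\lesssim\sqrt{\ell!/N}.$$

*Proof.* First take $r(x)=x^\ell$, the case $\ell=0$ being immediate. Put $\Psi(x)=|(P_{G_B}-P_F)(A_x)|$. Integration by parts bounds the left side by
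$$4L^4N^{-1}|H_\ell(0)|+\ell\int|H_{\ell-1}(x)|\Psi(x)\,dx.$$
By (7) and Cramér's inequality, the first term and the integral over $[-B,B]$ are $\lesssim\sqrt{\ell!/N}$.

For $|x|>B$, we have both $\Psi(x)\lesssim1/N$ and $\Psi(x)\le e^{-(|x|-B)^2/2}$. Use the first bound up to $3B$ and the second beyond it, together with $|H_\ell(x)|\le(|x|+\sqrt\ell)^\ell$. The remaining integral is $\lesssim(C\sqrt L)^\ell/N$. This is at most $\sqrt{\ell!}\,N^{-1+o(1)}$, because $(CL/\ell)^{\ell/2}=N^{o(1)}$ in the stated range.

For general $r$, expand in monomials and use
$$\sum_j\binom\ell j(3R)^j\sqrt{(\ell-j)!}\le\sqrt{\ell!}\,e^{3R\sqrt\ell}.\qquad\square$$

We record three consequences. First, the second moment gives $G([-2R,2R])\ge1/2$ on (a). Second, for fixed $F$, convergence of moments shows that $G\to F$ weakly.

Third, let $\mu\in[-R,R]$ be arbitrary and put $q_0(x)=\{1-(x-\mu)^2/(2R)^2\}^{\lfloor L/(8\log L)\rfloor}$. The errors in Lemma 2 for $q_0^2$ and $(x-\mu)^2q_0^2$ are at most $N^{-1/5}$. For $0<\delta\le1$, the polynomial $q_0^2\{1-(x-\mu)^2/\delta^2\}$ lies below the indicator of $[\mu-\delta,\mu+\delta]$. Therefore
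$$G([\mu-\delta,\mu+\delta])\ge F(\{\mu\})-\frac1{\delta^2}\Big\{\int(x-\mu)^2e^{-c(x-\mu)^2L/\log L}\,dF+2N^{-1/5}\Big\}.\tag{8}$$

**Lemma 3.** *Suppose that (a) holds. Let $G'$ be obtained from $G$ by replacing a set $\xi_t$ of $m+1\le L$ atoms with $\xi_{t+s}$, where both sets lie in $[-3R,3R]$. If*
$$z:=|s|\,\kappa(\xi_t)\sqrt{N/(2m+1)!}\le e^{-L^{2/3}},$$
*then $\prod_if_{G'}(b_i)\ge\frac12\prod_if_G(b_i)$.*

*Proof.* Put $\Delta=f_{G'}-f_G$. A divided difference of order $j$ is an average of $f^{(j)}/j!$. By Proposition 1, $\Delta(x)$ is therefore $s\kappa/(2m+1)!$ times an average of $H_{2m+1}(x-y)\phi(x-y)$ over $|y|\le3R$. Cramér's inequality gives, for all $x$,
$$|\Delta(x)|+|\Delta'(x)|\le C\sqrt L\,zN^{-1/2}e^{-x^2/4+C|x|}.$$
On $[-B,B]$, we have $f_G(x)\ge\phi(|x|+2R)/2$ and $|f_G'|\le2Bf_G+2B\phi(2B)\le CBf_G$. Thus $v=\Delta/f_G$ satisfies
$$|v(x)|+|v'(x)|\lesssim zN^{-1/2}e^{x^2/4}\lesssim z\qquad(|x|\le B).$$
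Since $\int\Delta=0$,
$$\sum_iv(b_i)=N\int_{[-B,B]}v\,d(\mathbb P_N-P_G)-N\int_{|x|>B}\Delta(x)\,dx.$$
The first term is $\lesssim z$ in absolute value, by integration by parts and (7). So is the second, by the bound on $\Delta$. Again by (7), $\sum_iv(b_i)^2\lesssim z^2\int e^{x^2/2}d\mathbb P_N\lesssim z^2$. As $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, the log likelihood ratio is at least $-o(1)$. □

The next lemma is the main step. It says that polynomials can separate the heavy atoms in a short interval, using only degrees at which $G$ and $F$ agree.

**Lemma 4.** *Fix $\mu\in[-R,R]\setminus\{0\}$. Let $e^{L^{2/3}}\le\Lambda\le N^{1/10}$ and $I=[\mu-\Lambda^{-4},\mu+\Lambda^{-4}]$. There is a data-dependent $R'\in[2R,3R]$ with the following property. Let $\bar G$ be the restriction of $G$ to $[-R',R']\setminus\{0\}$, let $\|\cdot\|$ be the norm of $L_2(\bar G)$, and put*
$$m=\min\big\{j\ge0:\kappa_j(\bar G)\le\Lambda\sqrt{(2j)!/N}\big\}.\tag{9}$$
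*Then $m\le(1+o(1))L/(2\log L)$, and the following hold with high probability.*

*(i) Some set $T$ of $m$ heavy atoms of $\bar G$ contains all heavy atoms in $I$ and has this property: if a function $e$ vanishes outside $T\cap I$, the polynomial $p$ of degree below $m$ that agrees with $e$ on $T$ satisfies $\|p-e\|^2\le\Lambda^{-1/2}\|e\|^2$.*

*(ii) If $\deg p<m$, and $r=xp$ or $r=x(x-\mu)p$, then*
$$\Big|\int r^2dF-\|r\|^2\Big|\le L^{-1}\int r^2dF+\Lambda^{-1/2}\|p\|^2.$$

*Proof.* The bound on $m$ follows from $\kappa_j(\bar G)\le(3R)^{2j}$ and Stirling's formula.

*Step 1: proof of (ii).* Work on (a). Let $P_j$ be the monic orthogonal polynomials of $\bar G$, with squared norms $\kappa_j$. Their zeros lie in $[-3R,3R]$. Put $j_0=\lceil\log L\rceil$, and let $Y$ be monic of degree at most $2j_0+4$ with zeros in $\{0,\mu\}$. For $i,j<m$, Lemma 2, the inequality $\{(i+j)!\}^2\le(2i)!(2j)!$ and (9) give
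$$\Big|\int YP_iP_j\,d(G_B-F)\Big|\lesssim\sqrt{(i+j)!/N}\le\sqrt{\kappa_i\kappa_j}/\Lambda.$$
Expanding $p$ in the $P_j$, we obtain $|\int Yp^2d(G_B-F)|\le\omega$, where $\omega=\Lambda^{-1/2}\|p\|^2/2$. In particular, $\|r\|^2\le\int r^2dF+\omega$. Conversely, since $r(0)=0$ and $R'\ge2R$,
$$\int r^2dF\le\|r\|^2+\int\Big(\frac x{2R}\Big)^{2j_0}r^2dG_B+\omega\le\|r\|^2+4^{-j_0}\int r^2dF+2\omega.$$
This proves (ii).

*Step 2: weights on sets of atoms.* Fix data satisfying (c). On (b), at most $L^7$ of the intervals $(2R+(j-1)\Lambda^{-2},2R+j\Lambda^{-2}]$, $1\le j\le\Lambda^2$, contain a heavy atom. Choose one for which the posterior probability that (b) holds and it contains a heavy atom is at most $2L^7\Lambda^{-2}$. Let $R'$ be its right endpoint. Call $G$ *good* if (a) and (b) hold and this interval contains no heavy atom. Then $G$ is good with high probability.

Let $Z_j=\sum V(T)$, summed over sets $T$ of $j$ atoms of $\bar G$. By the Cauchy–Binet formula, $Z_j$ is the $j\times j$ Hankel determinant of $\bar G$, so $\kappa_j=Z_{j+1}/Z_j$. We use the orthogonal polynomial ensemble $Q(T)=V(T)/Z_m$, a probability distribution on sets of size $m$.

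For a set $\xi$ of $m+1$ atoms of $\bar G$ with $\kappa(\xi)\ge e^{-L^5}$, define
$$W(G,\xi)=\frac{V(\xi)}{\kappa(\xi)Z_m}.$$
Set $W=0$ for all other finite sets. When $W>0$, we have $Q(\xi\setminus x)=u_xW$, and hence $W=\sum_{x\in\xi}Q(\xi\setminus x)$. Also each $w_x\ge\kappa(\xi)(6R)^{-2m}\ge e^{-L^6}$. Consequently, for every $G$,
$$\sum_\xi W(G,\xi)\le n(G).\tag{10}$$

*Step 3: averaging over $t$.* Call $(G,\xi)$ *admissible* if $G$ is good and $\xi$ consists of $m+1$ heavy atoms of $\bar G$. Then $\sum u_x=1$ and (b) give $\kappa(\xi)\ge e^{-(2m+1)L^3}/(m+1)\ge e^{-L^5}$.

For an admissible pair, replace $\xi=\xi_t$ by $\xi_{t+s}$, where $0\le s\le\Lambda^{-2}$. The atoms move to the right by a total distance $s$, so they remain in $[-R',R']$. For almost every $s$, they avoid zero and the other atoms. The moments of $\bar G$ up to order $2m$ are unchanged, and hence so are $m$, $Z_m$ and $W$.

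The factor $\prod g_0(x)$ retains at least half its value, since $\log g_0$ is Lipschitz on $[-3R,3R]$. Because $\kappa(\xi)\le\kappa_m(\bar G)$, (9) gives $z\le\Lambda^{-1}$ in Lemma 3. Thus the likelihood also retains at least half its value.

Now apply (4) in the coordinates of Proposition 1, holding the size of $\xi$, its moments $c$, and $\tilde G$ fixed. Let $\psi(t)$ be the product of $W$, $\prod g_0(x)$ and the likelihood. We have shown that
$$\psi(t)\le4\Lambda^2\int_{\mathbb R}\psi(t')\,dt'\qquad\text{for admissible }t.$$
Multiply by $\sum_{x\in\xi_t\cap I}u_x$ and integrate over admissible $t$. By Proposition 1, the result is at most $4\Lambda^2|I|\int\psi$. Integrating the remaining variables, summing over sizes, and using (10) and (c), we get
$$\mathrm E\Big[\sum_{\xi\text{ admissible}}\ \sum_{x\in\xi\cap I}Q(\xi\setminus x)\,\Big|\,D_N\Big]\le16L^7\Lambda^{-2}.\tag{11}$$

*Step 4: choice of $T$.* For good $G$, the double sum in (11) is the sum, over heavy $x\in I$, of the $Q$-probability that $T$ omits $x$ and contains only heavy atoms. If $m\ge1$, the $Q$-probability that $T$ contains a light atom is at most
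$$N^{-2}(6R)^{2m-2}Z_{m-1}/Z_m\le N^{-1},$$
because $\kappa_{m-1}\ge N^{-1/2}$. If $m=0$, it is zero. Markov's inequality now shows that, with high probability,
$$\sum_{x\in I\text{ heavy}}Q(x\notin T)\le\Lambda^{-1}.\tag{12}$$

For $x\in T$, let $p_x$ be the Lagrange polynomial that is one at $x$ and zero at the other points of $T$. Then
$$\frac{\|p_x-1_{\{x\}}\|^2}{w_x}=\sum_{y\notin T}\frac{V((T\setminus x)\cup y)}{V(T)}.$$
The $Q$-expectation of this quantity on $\{x\in T\}$ is $mQ(x\notin T)$, since each set omitting $x$ is counted $m$ times. By (12), with $Q$-probability at least $1-N^{-1}-\Lambda^{-1}-m\Lambda^{-1/2}>0$, the set $T$ contains only heavy atoms, contains all heavy atoms in $I$, and satisfies
$$\sum_{x\in T\cap I}\|p_x-1_{\{x\}}\|^2/w_x\le\Lambda^{-1/2}.$$
For such a $T$, the Cauchy–Schwarz inequality gives (i). □

*Proof of Theorem 3.* Take $\Lambda=e^{L^{2/3}}$. Since $\mu$ is isolated, the integral in (8) is at most $Ce^{-cL/\log L}$. Hence $G(I)\ge F(\{\mu\})-o(1)$.

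Suppose that $I$ contains two heavy atoms. The map $e\mapsto p$ in Lemma 4 is linear, so some $e$ supported on these two atoms has $\|e\|=1$ and $p(\mu)=0$. Put $r=xp$. By (i), $\|r\|^2=\mu^2+o(1)$ and $\|(x-\mu)r\|^2=o(1)$. By (ii),
$$\int r^2dF=\mu^2+o(1),\qquad\int(x-\mu)^2r^2dF=o(1).$$
These are incompatible, because $r(\mu)=0$ and the rest of the support is at a positive distance from $\mu$.

Thus a single heavy atom carries all but $N^{-2}$ of $G(I)$. Weak convergence of $G$ gives the matching upper bound on its weight. □

*Proof of Theorem 4.* Write $\varepsilon=\varepsilon_N$ and $d=d_N$. Fix $\zeta\in(0,1/5)$ with $1-(8k+1)\zeta>(2k-1)\theta$. Put $\eta=\zeta/10$, and apply Lemma 4 with $\Lambda=\varepsilon^{-\zeta}$.

In case (I), we use two classical facts (Ransford, 1995, Section 5.5). Every polynomial $r$ of degree at most $\ell$ satisfies
$$|r(z)|\le e^{\ell g_E(z)}\sup_E|r|,\qquad z\in\mathbb C\setminus E.\tag{13}$$
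The Fekete polynomials $\Phi_\ell$, which are monic of degree $\ell$ with zeros in $E$, satisfy $(|\Phi_\ell(\mu)|/\sup_E|\Phi_\ell|)^{1/\ell}\to e^{g_E(\mu)}$.

*Step 1: local moments.* In case (I), put $q=\Phi_\ell/\Phi_\ell(\mu)$ with $\ell=\lfloor(1-\eta)L/(2\log L)\rfloor$. Then $\sup_Eq^2=\varepsilon^{1-\eta+o(1)}$. Since $|\Phi_\ell(\mu)|\ge c^\ell$, the error in Lemma 2 for $(x-\mu)^jq^2$, $j\le2k$, is at most $N^{-\eta/2+o(1)}=o(\varepsilon)$. In case (II), put $q=1$. In both cases,
$$\Big|\int(x-\mu)^jq^2\,d(G_B-\nu_N)\Big|\le\varepsilon^{1-2\eta},\qquad0\le j\le2k.\tag{14}$$
On $I$ and on the support of $\nu_N$, we have $q^2=1+O(L|x-\mu|)=1+o(1)$. Therefore
$$\int(x-\mu)^{2k}q^2\,dG_B\le2\varepsilon^{1-2\eta}.\tag{15}$$

*Step 2: $I$ contains at most $k$ heavy atoms.* In case (II), Lemma 2 gives $\kappa_k(\bar G)\le\int(x-\mu)^{2k}dG_B\lesssim N^{-1/2}$. Hence $m\le k$, which proves the claim.

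In case (I), suppose that $\xi$ is a set of $k+1$ heavy atoms in $I$. By (15), $\kappa(\xi)\le3\varepsilon^{1-2\eta}$. Define $e(x)=\sqrt{\kappa(\xi)}/\{w_xP_\xi'(x)\}$ on $\xi$, and zero elsewhere. Then $\|e\|=1$, and its interpolating polynomial satisfies $p[\xi]^2=1/\kappa(\xi)$.

For $r=x(x-\mu)p$, Lemma 4 gives first $\|r\|^2\le C\Lambda^{-1/2}$ and then $\int r^2h\le C\Lambda^{-1/2}$. By Markov's inequality for derivatives of polynomials, $|r|\ge\frac12\sup_E|r|$ on a subinterval of $E$ of length $c/L^2$. By regularity, this subinterval has $h$-mass at least $c/L^4$. Thus $\sup_Er^2\le CL^4\varepsilon^{\zeta/2}$.

Choose a fixed small circle around $\mu$ that avoids $E\cup\{0\}$ and on which $g_E\le(1+\eta)g_E(\mu)$. By (13) and the bound on $m$, we have $|p|^2\le\varepsilon^{\zeta/2-1-2\eta}$ on this circle. The formula $p[\xi]=(2\pi i)^{-1}\oint p/P_\xi$ yields
$$\tfrac13\varepsilon^{-1+2\eta}\le1/\kappa(\xi)\le C\varepsilon^{\zeta/2-1-2\eta}.$$
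This is impossible for large $N$, since $\zeta/2>4\eta$.

*Step 3: identification of the atoms.* Let $j\le2k-1$. By (15), the part of the $G_B$-integral in (14) outside $I$ is at most $2\Lambda^{8k}\varepsilon^{1-2\eta}=o(d^{2k-1})$ in absolute value. The light atoms in $I$ contribute $O(N^{-2})$.

Replacing $q^2$ by one in the $\nu_N$-integral costs $O(L)\int|x-\mu|^{j+1}d\nu_N$. This is $O(L\varepsilon^\gamma d^j)$ for even $j$, is $O(Ld^{j+1})$ for odd $j<2k-1$, and is $O(L\varepsilon)$ for $j=2k-1$. Each is $o(d^j)$. Hence the measure
$$\sum_{x\in I\text{ heavy}}w_xq(x)^2\,\delta_{(x-\mu)/d}$$
has at most $k$ atoms, and its moments up to order $2k-1$ converge to those of $\Gamma$.

The $k\times k$ Hankel matrix of $\Gamma$ is nonsingular, so the measure has exactly $k$ atoms. Their monic polynomial solves a linear system with this limiting matrix, and therefore converges to that of $\Gamma$. The locations converge, and the weights then converge by inversion of a Vandermonde matrix. Finally, $q^2\to1$ uniformly on $I$. □

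*Proof of Theorem 5.* Take $\Lambda=e^{L^{2/3}}$. Inequality (8) with $\delta=\Lambda^{-5}$ shows that a heavy atom lies within $\Lambda^{-5}$ of $\mu$. Suppose that it is at or to the left of $\mu$, the other case being symmetric. Let $x$ be the largest point of $T$ not exceeding $\mu$.

If the next point $y$ of $T$ exists and lies in $I$, take $e=1_{\{x,y\}}$. The Lagrange polynomials of two adjacent nodes have sum at least one between those nodes (Erdős and Turán, 1940, Lemma IV). Thus $p(\mu)\ge1$.

Otherwise, take $e=1_{\{x\}}$, so that $p(\mu)=\prod_{y\in T\setminus x}(\mu-y)/(x-y)$. The factors with $y<x$ are at least one. The others have $y>\mu+\Lambda^{-4}$ and are at least $1-\Lambda^{-1}$. Thus $p(\mu)\ge1-m/\Lambda$.

In both cases, Lemma 4 gives
$$\rho\mu^2(1-o(1))\le\int x^2p^2dF_N\le\mu^2\|e\|^2+o(1).$$
Since $\|e\|^2$ is the total weight of the chosen atoms, the result follows. □

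*Proof of Theorem 1.* Let $\mathcal A_j^1$ be the event that $G$ has an atom with location and weight within $1/j$ of $\mu$ and $\rho$. Let $\mathcal A_j^{1/2}$ be the event that it has two atoms with locations and weights within $1/j$ of $\mu$ and $\rho/2$. For $a\in\{1/2,1\}$, define
$$O_j^a=\{h\in\mathcal H:\mathrm E_h\Pi(\mathcal A_j^a\mid D_N)>1-1/j\text{ for some }N\ge j\}.$$
These sets are open, because for fixed $N$ the law of the data is continuous in $h$ in total variation. Regular densities are dense, since they include the step densities vanishing near $\mu$. By Theorem 3, they belong to every $O_j^1$.

We next perturb a regular $h$ into $O_j^{1/2}$. Let $K(y)=2\min(|y|-1,2-|y|)_+$, a symmetric Lipschitz density. For $\alpha\in(0,1)$ and small $t>0$, put
$$h^t(x)=(1-t^{1+\alpha})h(x)+t^\alpha K((x-\mu)/t).\tag{16}$$
This density is regular, and $\|h^t-h\|_1\le2t$. The corresponding population is of type (I), with background $h$ and
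$$\nu=\rho\delta_\mu+(1-\rho)t^\alpha K((x-\mu)/t)\,dx.$$
The odd moments of $\nu$ about $\mu$ vanish. Its second moment, which we write as $\rho d^2$, is a constant times $t^{3+\alpha}$. Its fourth moment is a constant times $t^{5+\alpha}$. Because $\alpha<1$, we can choose $\gamma$ with
$$\frac1{5+\alpha}<\gamma<\frac2{3(3+\alpha)}.$$
With $t=\varepsilon_N^\gamma$, the hypotheses of Theorem 4 hold for $k=2$, $\theta=(3+\alpha)\gamma/2$ and $\Gamma=\frac\rho2(\delta_{-1}+\delta_1)$. Hence $h^t\in O_j^{1/2}$ for all large $N$, and $O_j^{1/2}$ is dense.

It follows that $\bigcap_j(O_j^1\cap O_j^{1/2})$ is residual. For each of its members, the atom is kept along one sequence and halved along another.

For the Hölder example, start from a regular Lipschitz density $h_1$. Given $h_j$, use (16) with $\alpha_j=j/(j+1)$ and some $t_j\le2^{-j}$ to obtain a regular $h_{j+1}\in O_j^1\cap O_j^{1/2}$. Choose a closed ball about $h_{j+1}$ inside this open set. At each stage, $t_j$ can be arbitrarily small, so we can make $(h_j)$ converge in $L_1$ to a density $h$ lying in all these balls. It has the form
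$$h(x)=c_0h_1(x)+\sum_{j\ge1}c_jt_j^{\alpha_j}K((x-\mu)/t_j),\qquad0<c_j\le1.$$
For any fixed $\alpha\in(0,1)$, the $j$th term has Hölder norm $O(t_j^{\alpha_j-\alpha})$ of order $\alpha$. These norms are summable.

Finally, $G\to F$ weakly for each fixed $h$. After the one or two identified atoms are removed, the remainder converges weakly to the nonatomic measure $(1-\rho)h(x)dx$, so its largest weight tends to zero. Along the sequence corresponding to $a$, we therefore have
$$\sum_xw_x^2\delta_x\to a\rho^2\delta_\mu\quad\text{weakly}.\tag{17}$$
This proves the last assertion. □

*Proof of Theorem 2.* For a pattern $a$, define open subsets of $\mathcal H^{\mathcal I}$ as above, requiring one common $N$ for all coefficients. They are dense. Indeed, starting from regular densities, we apply (16) only where $a_\lambda=1/2$, and Theorems 3 and 4 hold for all large $N$. Intersect these sets over $j$ and over the finitely many patterns.

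The quantity inside the expectation in (2) lies in $[0,1]$. By (17) and weak convergence of $G$, it tends in probability to $a_\lambda S_\lambda^0(i,i')$. This proves the first claim. By boundedness and exchangeability, the absolute errors summed over all pairs are $o_p(N^2)$.

Put $S^0=|\mathcal I|^{-1}\sum_\lambda S_\lambda^0$, and suppose that all $a_\lambda=1/2$. The maximum of (3) is nonnegative, since singletons give zero. Hence any maximizer satisfies
$$\sum_{i<i'\text{ in the same block}}\{1-S^0(i,i')\}=o_p(N^2).$$
For each $\delta>0$, the number of pairs in a common block is therefore at most $o_p(N^2)$ plus the number of pairs with $S^0>1-\delta$. Since $S^0<1$ almost surely, letting $\delta\to0$ shows that the number is $o_p(N^2)$. The largest block thus has size $o_p(N)$.

If all $a_\lambda=1$ and all $\rho_\lambda^2>1/2$, then $\mathrm ES^0=|\mathcal I|^{-1}\sum\rho_\lambda^2>1/2$. By the law of large numbers for U-statistics, the partition with one block gives (3) a value of at least $cN^2$ with probability tending to one. A maximizer then has at least $cN^2$ pairs in a common block, and so has a block of size at least $cN$. □

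*Proof of Theorem 6.* The integral in (8) is at most $C\log L/L$ for every $F$. Thus, for each atom $\mu$ of $F$,
$$G([\mu-\delta_N/2,\mu+\delta_N/2])\ge F(\{\mu\})-o(1).$$
Let $G^{(2)}$ be the restriction of $G\otimes G$ to $\{|x-y|\le\delta_N\}$. Since $G\to F$ weakly, every weak limit point of $G^{(2)}$ is dominated by the restriction of $F\otimes F$ to the diagonal. The last display gives the reverse inequality at each atom. Hence
$$G^{(2)}\to\sum_\mu F(\{\mu\})^2\delta_{(\mu,\mu)}.$$
Given $G$ and the data, the probability that $|\beta_i-\beta_{i'}|\le\delta_N$ is
$$\frac{\int\phi(b_i-x)\phi(b_{i'}-y)\,dG^{(2)}(x,y)}{f_G(b_i)f_G(b_{i'})}.$$
It lies in $[0,1]$ and tends in probability to $S^0_\lambda(i,i')$. Taking posterior expectations completes the proof. □
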